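\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\zero}{\mathrm{zero}}

\begin{document}

\title[Adaptive Symplectic PPA: A Simpler Proof]{The Adaptive Symplectic Proximal Point Algorithm: A Simpler Proof and a Sharper Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang recently introduced the adaptive symplectic proximal point algorithm (ASPPA) for monotone inclusions and proved that its squared residual is $O(1/k^2)$. We give a short, self-contained proof of this theorem, including its exact Lyapunov identity, with the same constants and parameter range. The idea is to replace the solution in the Lyapunov function by a free point. Consecutive Lyapunov functions then differ by an affine function, and the adaptive rule prescribes the value of this function at the new iterate. We also give a short proof of the exponential rate for strongly monotone operators. Finally, letting the free point follow the iterates yields the $o(1/k^2)$ rate and weak convergence whenever the parameter $\alpha$ of the method is positive, without the summability hypothesis previously required.
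\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal{H}$ be a real Hilbert space. Our subject is the monotone inclusion problem
\begin{equation}
\text{find } x^*\in\zero(A):=\{x\in\mathcal{H}\mid 0\in A(x)\},
\label{eq:main}
\end{equation}
which is assumed to have a solution. The operator $A:\mathcal{H}\to2^{\mathcal{H}}$ is maximally monotone throughout. This means that
\[
\inner{p-q,x-y}\geq\mu\norm{x-y}^2\quad\text{whenever } p\in A(x),\ q\in A(y)
\]
holds with $\mu=0$, and that no proper extension of $A$ has this property. If the inequality holds with some $\mu>0$, then $A$ is called $\mu$-strongly monotone.

The resolvent $J_A=(I+A)^{-1}$ is single-valued and everywhere defined \cite{minty}, and $x-J_A(x)\in A(J_A(x))$ for all $x$. Iterating it gives the proximal point algorithm (PPA), whose squared residual is of order $1/k$ in the worst case \cite{gu}.

One way to reach $O(1/k^2)$ is Halpern's iteration \cite{halpern,kim,lieder}, which averages each step with a fixed anchor. Diakonikolas \cite{diakonikolas} analyzed it with a simple potential function. Adaptive anchoring weights were studied by He, Xu, Dong and Mei \cite{he} and by Suh, Park and Ryu \cite{suh}, who also obtained an exponential rate for strongly monotone Lipschitz operators.

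A second way starts from differential equations. It has produced the Fast Krasnosel'ski\u{\i}--Mann method of Bo\c{t} and Nguyen \cite{bot} and the symplectic PPA (SPPA) of Yuan and Zhang \cite{yuan}, both with rate $o(1/k^2)$. In SPPA the anchor moves. Zhang \cite{zhang} made SPPA adaptive by choosing each weight as a root of a quadratic equation. The main theorem on the resulting method, ASPPA, is \cite[Theorem 3.3]{zhang}. It consists of an exact Lyapunov identity, an $O(1/k^2)$ bound, and a summability estimate.

\subsection{Our Motivations and Contributions}

The only proof of this theorem that we know is the original one, which follows the analysis of SPPA in \cite{yuan}. It fixes a solution $x^*$, splits the increment of the Lyapunov function into three parts, and rewrites the cross terms between the old and new iterates in several stages until the quadratic appears. We keep the Lyapunov function, since it is part of the statement, but we regard it as a function $\E_k(y)$ of a free point $y$ in place of $x^*$. This has the following consequences.

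\begin{itemize}
\item The increment $\E_{k+1}-\E_k$ is affine and its gradient is read off from the anchor update, so one value determines it. We compute that value at the new iterate. There the solution is absent, one completed square removes the old iterate, and a calculation with two vectors remains (Lemma \ref{lem:key}). The full theorem follows in a few lines (Theorem \ref{thm:main}).
\item In the same variables, the exponential rate of \cite[Theorem 3.6]{zhang} follows from one use of Young's inequality, with an explicit ratio and no case distinction (Theorem \ref{thm:strong}).
\item The choice $y=x_k$ gives the $o(1/k^2)$ rate and weak convergence for every $\alpha\in(0,1)$ (Theorem \ref{thm:little}). In \cite[Theorem A.6]{zhang}, these conclusions need a separately constructed auxiliary sequence and an extra hypothesis on the iterates.
\end{itemize}

Two of our tools are borrowed. Quadratic functions with a common Hessian, updated by affine terms, come from the estimate sequences of Nesterov \cite{nesterov} and G\"uler \cite{guler} in convex minimization. The completed square is a form of the usual one-step calculation for Halpern's iteration; compare \cite[Lemma 2.2]{diakonikolas} and \cite[Lemma 3.1]{he}. No result from these works, or from \cite{yuan,zhang}, is assumed below.

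\section{Adaptive Symplectic Proximal Point Algorithm}

Fix $r>1$, $c\in(0,r-1)$ and $\alpha\in[0,1)$, and put
\[
\delta=r-1-c,\qquad \gamma=1+(r+1)c,\qquad \kappa=2r^2-(r+1)(c+1)=2r^2-r-\gamma .
\]
These constants are positive, the last because $c+1<r$ and $r+1<2r$. Algorithm~\ref{al:asppa} is the method of \cite{zhang}, with its quadratic multiplied by $2r^2$.

\begin{algorithm}[ht]
\caption{ASPPA \cite{zhang}}
\label{al:asppa}
\textbf{Initialize:} $z_0=x_0\in\mathcal{H}$, $\varphi_0=0$, $a_0=0$.\\
\For{$k=0,1,\dots$}{
$\tilde x_{k+1}=\dfrac{\varphi_kx_k+rz_k}{\varphi_k+r}$,\quad $x_{k+1}=J_A(\tilde x_{k+1})$,\quad $a_{k+1}=\tilde x_{k+1}-x_{k+1}$.\\
If $a_{k+1}=0$, stop and return $x_{k+1}$.\\
Write $\varphi=\varphi_k$, $a=a_{k+1}$, $v=x_{k+1}-x_k$, $w=x_{k+1}-z_k$, and
\begin{align*}
M&=\varphi(\varphi+r)\big(\norm{a-a_k}^2+2\inner{a-a_k,v}\big),\\
g_1&=\gamma\norm{a}^2,\\
g_2&=[r(1-2c\varphi)+2\alpha\delta\varphi]\norm{a}^2+2r^2\inner{a,w},\\
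g_3&=[(r-1)c\varphi^2-(\varphi+r)(\varphi+2r)-\alpha(2\delta\varphi^2-\kappa)]\norm{a}^2\\
&\qquad-2r^2(\varphi+1)\inner{a,w}-M.
\end{align*}
Let $\varphi_{k+1}$ be the root of $f(t)=g_1t^2+g_2t+g_3$ in $[\varphi_k+1,\infty)$.\\
$z_{k+1}=z_k-\dfrac{c(\varphi_{k+1}-\varphi_k)}{r}\,a_{k+1}$.
}
\end{algorithm}

We have $a_k\in A(x_k)$ for $k\geq1$, so the algorithm can stop only at a solution of \eqref{eq:main}. Statements about a step refer to a step at which it does not stop, and asymptotic statements refer to an infinite run.

When discussing a single step, we keep the abbreviations $\varphi,a,v,w,M,f$. Subtracting $x_k$ or $z_k$ from $\tilde x_{k+1}=x_{k+1}+a$ gives
\begin{equation}
(\varphi+r)(a+v)=-r(x_k-z_k),\qquad(\varphi+r)(a+w)=\varphi(x_k-z_k).
\label{eq:update}
\end{equation}
As in \cite{zhang}, we write $f$ in terms of the increment $d=t-\varphi$. Since $(r+1)t^2-2r\varphi t+(r-1)\varphi^2=2td+(r-1)d^2$, we have
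\begin{equation}
f(t)=[P(d)+\alpha(2\delta\varphi d+\kappa)]\norm{a}^2+2r^2(d-1)\inner{a,w}-M,
\label{eq:f}
\end{equation}
where
\begin{equation}
\begin{split}
P(d)&=t(t+r)+2ctd+(r-1)cd^2-(\varphi+r)(\varphi+2r)\\
&=\gamma d^2+rd-2r^2+2\varphi[(1+c)d-r].
\end{split}
\label{eq:P}
\end{equation}

\section{Convergence Results of Algorithm \ref{al:asppa}}

\subsection{Well-definedness of Algorithm \ref{al:asppa}}

The required root exists by the sign test used in \cite{zhang}.

\begin{lemma}
\label{lem:root}
The quadratic $f$ has exactly one root in $[\varphi_k+1,\infty)$, namely its larger root. Consequently Algorithm \ref{al:asppa} is well-defined and $\varphi_k\geq k$.
\end{lemma}

\begin{proof}
We have $M\geq0$, by monotonicity if $k\geq1$ and because $\varphi_0=0$ if $k=0$. Since $P(1)=-(2\delta\varphi+\kappa)$,
\[
f(\varphi+1)=-(1-\alpha)(2\delta\varphi+\kappa)\norm{a}^2-M<0 .
\]
As $g_1>0$, the point $\varphi+1$ lies strictly between two real roots.
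\end{proof}

\subsection{Last-Iterate Convergence Rate}

Let $V(t,p,q)=t(t+r)\norm{p}^2+2rt\inner{p,q}$. For every $y\in\mathcal{H}$, define
\begin{equation}
\E_k(y)=\frac{1}{2r^2}V(\varphi_k,a_k,x_k-z_k)+\frac{r-1}{2c}\norm{z_k-y}^2 .
\label{eq:E}
\end{equation}
The Lyapunov function of \cite{zhang} is $\E_k(x^*)$ with $x^*\in\zero(A)$. The next lemma explains the adaptive rule: it makes the value at the new iterate drop by exactly
\[
D_k:=\frac{\alpha[2\delta(\varphi_{k+1}-\varphi_k)\varphi_k+\kappa]}{2r^2}\norm{a_{k+1}}^2\geq0 .
\]

\begin{lemma}
\label{lem:key}
At every step, $\E_{k+1}(x_{k+1})=\E_k(x_{k+1})-D_k$.
\end{lemma}

\begin{proof}
By the first identity in \eqref{eq:update}, for every $p\in\mathcal{H}$,
\[
V(\varphi,p,x_k-z_k)=\varphi(\varphi+r)\big(\norm{a-p+v}^2-\norm{a+v}^2\big).
\]
Changing $p$ from $a_k$ to $a$ therefore lowers this value by $M$. With the second identity in \eqref{eq:update}, we get
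\begin{equation}
\begin{split}
V(\varphi,a_k,x_k-z_k)-M&=V(\varphi,a,x_k-z_k)\\
&=(\varphi+r)(\varphi+2r)\norm{a}^2+2r(\varphi+r)\inner{a,w}.
\end{split}
\label{eq:old}
\end{equation}
Now let $t=\varphi_{k+1}$ and $d=t-\varphi$. Then $x_{k+1}-z_{k+1}=w+\frac{cd}{r}a$, so
\begin{align*}
V(t,a,x_{k+1}-z_{k+1})&=[t(t+r)+2ctd]\norm{a}^2+2rt\inner{a,w},\\
\tfrac{r^2(r-1)}{c}\big(\norm{x_{k+1}-z_{k+1}}^2-\norm{w}^2\big)&=(r-1)cd^2\norm{a}^2+2r(r-1)d\inner{a,w}.
\end{align*}
Add these two lines and subtract \eqref{eq:old}:
\[
2r^2\big[\E_{k+1}(x_{k+1})-\E_k(x_{k+1})\big]+M=P(d)\norm{a}^2+2r^2(d-1)\inner{a,w}.
\]
By \eqref{eq:f} and $f(t)=0$, the right-hand side equals $M-2r^2D_k$.
\end{proof}

We can now prove the main theorem, \cite[Theorem 3.3]{zhang}.

\begin{theorem}
\label{thm:main}
Suppose that $A$ is maximally monotone, $x^*\in\zero(A)$, $r>1$, $0<c<r-1$ and $0\leq\alpha<1$. Then Algorithm \ref{al:asppa} satisfies
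\begin{equation}
\E_{k+1}(x^*)-\E_k(x^*)=-D_k-\frac{(r-1)(\varphi_{k+1}-\varphi_k)}{r}\inner{a_{k+1},x_{k+1}-x^*}\leq0
\label{eq:descent}
\end{equation}
and, for $k\geq1$,
\begin{equation}
\norm{a_k}^2\leq\frac{r^2(r-1)^2\norm{x_0-x^*}^2}{c[(r-1-c)\varphi_k^2+r(r-1)\varphi_k]}=O(1/k^2).
\label{eq:rate}
\end{equation}
For $\alpha>0$ it also satisfies
\begin{equation}
\sum_{k=0}^\infty(\varphi_{k+1}-\varphi_k)\varphi_k\norm{a_{k+1}}^2\leq\frac{r^2(r-1)\norm{x_0-x^*}^2}{2\alpha c(r-1-c)}<+\infty .
\label{eq:sum}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:E}, the function $\E_{k+1}-\E_k$ is affine, with gradient
\[
\frac{r-1}{c}(z_k-z_{k+1})=\frac{(r-1)(\varphi_{k+1}-\varphi_k)}{r}\,a_{k+1}.
\]
By Lemma \ref{lem:key}, its value at $x_{k+1}$ is $-D_k$. Evaluating it at $x^*$ gives the equality in \eqref{eq:descent}, and monotonicity gives the sign.

For $k\geq1$, monotonicity and Young's inequality give
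\[
\frac{\varphi_k}{r}\inner{a_k,x_k-z_k}\geq\frac{\varphi_k}{r}\inner{a_k,x^*-z_k}\geq-\frac{c\varphi_k^2\norm{a_k}^2}{2r^2(r-1)}-\frac{r-1}{2c}\norm{z_k-x^*}^2 .
\]
Hence
\[
0\leq\frac{\delta\varphi_k^2+r(r-1)\varphi_k}{2r^2(r-1)}\norm{a_k}^2\leq\E_k(x^*)\leq\E_0(x^*)=\frac{r-1}{2c}\norm{x_0-x^*}^2,
\]
which is \eqref{eq:rate}. Summing \eqref{eq:descent} now gives $\sum_kD_k\leq\E_0(x^*)$, and \eqref{eq:sum} follows.
\end{proof}

\begin{corollary}
\label{cor:liminf}
If $\alpha\in(0,1)$, then $\sum_k\varphi_k\norm{a_k}^2<+\infty$. In particular, $\liminf_{k\to\infty}k^2\norm{a_k}^2=0$.
\end{corollary}

\begin{proof}
For $k\geq1$, both $\varphi_k$ and $\varphi_{k+1}-\varphi_k$ are at least $1$, so their sum $\varphi_{k+1}$ is at most twice their product. The first claim thus follows from \eqref{eq:sum}. The second holds because $\varphi_k\geq k$ and the harmonic series diverges.
\end{proof}

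\begin{remark}
The second claim is \cite[Corollary 3.4]{zhang}. Appendix \ref{sec:a} shows that the lower limit is in fact a limit.
\end{remark}

We turn to the strongly monotone case, \cite[Theorem 3.6]{zhang}. As there, the plan is to test the sign of $f$ at $(1+\sigma)\varphi_k+1$.

\begin{theorem}
\label{thm:strong}
In the setting of Theorem \ref{thm:main}, suppose that $A$ is $\mu$-strongly monotone, and put
\[
m=\mu^2+2\mu,\qquad\sigma=\frac{2(1-\alpha)\delta}{\gamma+r^2/m}>0 .
\]
Then $\varphi_{k+1}\geq(1+\sigma)\varphi_k+1$ and $\norm{a_k}^2=O((1+\sigma)^{-2k})$. For $\alpha>0$, we also have $\norm{a_{k+1}}^2=o(1/\varphi_k^2)$.
\end{theorem}

\begin{proof}
Let $s=\sigma\varphi$ and $d=1+s$. By \eqref{eq:update}, $rw=-(\varphi+r)a-\varphi v$, and by \eqref{eq:P}, $P(d)-2rs(\varphi+r)=d(\gamma s-2\delta\varphi-\kappa)$. Thus \eqref{eq:f} becomes
\[
f(\varphi+d)=\big[d\big(\gamma s-2(1-\alpha)\delta\varphi\big)-(d-\alpha)\kappa\big]\norm{a}^2-2rs\varphi\inner{a,v}-M .
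\]
For $k\geq1$ we have $\inner{a-a_k,v}\geq\mu\norm{v}^2$, and hence $\norm{a-a_k}\geq\mu\norm{v}$. It follows that $M\geq m\varphi^2\norm{v}^2$, which is also true for $k=0$. By Young's inequality,
\[
-2rs\varphi\inner{a,v}-M\leq\frac{r^2s^2}{m}\norm{a}^2\leq\frac{r^2sd}{m}\norm{a}^2 .
\]
Since $(\gamma+r^2/m)s=2(1-\alpha)\delta\varphi$, we obtain $f(\varphi+d)\leq-(d-\alpha)\kappa\norm{a}^2<0$. The larger root $\varphi_{k+1}$ therefore exceeds $\varphi+d=(1+\sigma)\varphi_k+1$.

The exponential rate now follows from \eqref{eq:rate}. If $\alpha>0$, then \eqref{eq:sum} gives $\sum_k\sigma\varphi_k^2\norm{a_{k+1}}^2<+\infty$, which proves the last claim.
\end{proof}

\section{Conclusions}

The quadratic equation in ASPPA prescribes the decrease of the Lyapunov function when its reference point is the new iterate. Because the increment is affine in the reference point, this one fact gives the Lyapunov identity at every solution, and with it the $O(1/k^2)$ rate. The appendix uses the same fact along the iterates to obtain the $o(1/k^2)$ rate and weak convergence for $\alpha\in(0,1)$. We do not know whether these two conclusions hold for all maximally monotone operators when $\alpha=0$.

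\appendix
\section{The $o(1/k^2)$ Convergence Rate without Additional Conditions}
\label{sec:a}

Theorem \ref{thm:little} below is stated in \cite[Theorem A.6]{zhang} under the further hypothesis $\sum_k(\varphi_{k+1}-\varphi_k-1)^2\varphi_k\norm{a_{k+1}}^2<+\infty$, which we remove. Treating the case $\sum_k1/\varphi_k<+\infty$ separately is an idea found in \cite[Theorem 3.1]{he} and in \cite{zhang}, and the finite-length argument for that case follows \cite{he}. We need two standard facts.

\begin{proposition}[{\cite[Proposition 20.38]{bauschke}}]
\label{prop:closed}
For a maximally monotone $A$, if $p_k\in A(y_k)$, $y_k\rightharpoonup y$ and $p_k\to p$, then $p\in A(y)$.
\end{proposition}

\begin{proposition}[{Opial's lemma, \cite[Lemma 2.47]{bauschke}}]
\label{prop:opial}
A sequence in $\mathcal{H}$ converges weakly to a point of a nonempty set $S$ if its distance to each point of $S$ converges and all its weak sequential cluster points lie in $S$.
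\end{proposition}

\begin{theorem}
\label{thm:little}
In the setting of Theorem \ref{thm:main}, let $\alpha\in(0,1)$. Then $k^2\norm{a_k}^2\to0$, and $\{x_k\}$ converges weakly to a zero of $A$.
\end{theorem}

\begin{proof}
Step 1: Move the reference point with the iterates. For $k\geq1$, put $e_k=x_k-z_k$ and $\theta_k=r/(\varphi_k+r)$, and let $\beta=(r-1)/(2c)$. Consider
\[
\G_k:=\E_k(x_k)=\frac12\norm{\frac{\varphi_k}{r}a_k+e_k}^2+\Big(\beta-\frac12\Big)\norm{e_k}^2+\frac{\varphi_k}{2r}\norm{a_k}^2 .
\]
As $\beta>1/2$ and $\varphi_k\geq1$, there is a constant $C>0$ such that
\begin{equation}
C^{-1}\G_k\leq\varphi_k^2\norm{a_k}^2+\norm{e_k}^2\leq C\G_k .
\label{eq:equiv}
\end{equation}
By \eqref{eq:update}, $x_{k+1}-z_k=(1-\theta_k)e_k-a_{k+1}$. Lemma \ref{lem:key} and the convexity of $\norm{\cdot}^2$ give
\begin{align*}
\G_{k+1}\leq\E_k(x_{k+1})&=\G_k+\beta\big(\norm{x_{k+1}-z_k}^2-\norm{e_k}^2\big)\\
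&\leq\G_k-\beta\theta_k\norm{e_k}^2+\beta\theta_k^{-1}\norm{a_{k+1}}^2 .
\end{align*}
Since $\theta_k^{-1}\leq2\varphi_k\leq2\varphi_{k+1}$, the last term is summable by Corollary \ref{cor:liminf}. Hence the nonnegative sequence $\{\G_k\}$ has a finite limit $\ell$, and $\sum_{k\geq1}\norm{e_k}^2/\varphi_k<+\infty$. Together with \eqref{eq:equiv} and Corollary \ref{cor:liminf}, this yields
\begin{equation}
\sum_{k=1}^\infty\frac{\G_k}{\varphi_k}<+\infty .
\label{eq:Gsum}
\end{equation}

Step 2: Pass to the limit. Since $a_k\to0$, Proposition \ref{prop:closed} shows that every weak sequential cluster point of $\{x_k\}$ is a zero of $A$.

Case 1: $\ell=0$. By \eqref{eq:equiv}, $k\norm{a_k}\leq\varphi_k\norm{a_k}\to0$ and $e_k\to0$. For each $x^*\in\zero(A)$, the sequence
\[
\E_k(x^*)=\G_k-\beta\norm{e_k}^2+\beta\norm{z_k-x^*}^2
\]
is nonnegative and nonincreasing, so it converges. Thus $\norm{z_k-x^*}$ converges, and so does $\norm{x_k-x^*}$. Proposition \ref{prop:opial} gives weak convergence.

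Case 2: $\ell>0$. By \eqref{eq:Gsum}, $\sum_{k\geq1}1/\varphi_k<+\infty$. Because $\{\varphi_k\}$ increases,
\[
\frac{k}{2\varphi_k}\leq\sum_{k/2<j\leq k}\frac{1}{\varphi_j}\to0 .
\]
By \eqref{eq:equiv}, the sequences $\{\varphi_ka_k\}$ and $\{e_k\}$ are bounded, so $k\norm{a_k}\to0$. Moreover, \eqref{eq:update} gives $\norm{x_{k+1}-x_k}=\norm{\theta_ke_k+a_{k+1}}=O(1/\varphi_k)$, which is summable. Hence $\{x_k\}$ converges in norm, and its limit is a zero of $A$.
\end{proof}

\end{document}
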